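# Price Cycles or Price Wars: Exact Equilibria of Dynamic Pricing in a Large Logit Duopoly with One Ample Firm

Claude

*Autonomous unpublished manuscript*

We study the exact equilibria of the stochastic pricing game of Gallego and Hu (2014) as demand and capacities grow. Demand is stationary multinomial logit, and prices lie between zero and a sufficiently high cap. Our main result concerns a duopoly in which one firm has unlimited stock. The Markov equilibrium is unique, and for all product qualities its shadow prices have no bounded fluid limit in $L^1$, even along a subsequence. Over an intermediate range of inventories, either a single sale moves prices by a fixed amount at a fixed fraction of states, or there are price wars: states at which a firm charges zero, and across which revenues change in proportion to the market size. We do not determine which alternative occurs. A weaker dichotomy holds for two finite, proportionally growing capacities, one sufficiently large. We also identify the limit in two scarce regimes. Against a sufficiently small rival, the ample firm charges its monopoly price. With any number of firms whose capacities satisfy an explicit scarcity condition, all Nash equilibria converge to market-clearing prices.

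*Keywords:* revenue management; oligopoly; dynamic pricing; stochastic game; Markov equilibrium; fluid limit; shadow prices

## 1. Introduction

Airlines and hotels sell fixed capacities over a finite horizon while watching their competitors' prices and availability. Their revenue management (RM) systems rest on a law of large numbers. When demand and capacity are large, a monopolist can replace random demand by its mean, compute a shadow price for capacity, and lose little (Gallego and van Ryzin 1994).

Gallego and Hu (2014) carry this program to competition. They describe the open-loop equilibria of a deterministic differential game by a matrix of constant, nonnegative shadow prices, and propose them as approximations for the stochastic game. This leaves a basic question open. What do the equilibria of the stochastic game itself look like in a large market? Constructing approximate equilibria cannot settle it, because an approximate equilibrium need not be close to any exact one.

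We make two contributions, both for stationary logit demand and nonnegative prices below a high cap.

First, we show that the description by fluid shadow prices breaks down. Consider a duopoly in which only one firm can run out. It has a unique Markov equilibrium. For a monopolist, shadow prices are bounded and the average effect of one sale on the price vanishes as the market grows. Theorem 1 shows that the duopoly cannot have both properties, whatever the product qualities. The failure occurs even at inventories above what the constrained firm would sell at the static Bertrand prices. The proof shows that a regular limit of the two value functions would be a quasiregular map of the plane. Like an analytic function, such a map cannot vanish on one region without vanishing everywhere. Bertrand revenues at high inventories would then force Bertrand revenues at inventories where the ample firm can guarantee itself more.

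Second, we find the limit in two scarce regimes. If all capacities satisfy an explicit scarcity condition, every Nash equilibrium converges to market-clearing prices. Under the corresponding condition on capacity costs, firms that first choose capacities, without randomizing, reach the Cournot outcome. If one firm is ample and its rival is sufficiently small, the ample firm charges its monopoly price. This last limit is not an open-loop equilibrium of the differential game.

### 1.1. Literature Review

Lin and Sibdari (2009) prove existence of equilibrium in a discrete-time logit game. The closest work on exact equilibria is Betancourt et al. (2024). They give conditions for existence and uniqueness, derive the continuous-time equations, and study the incentive to shift demand to a rival so that it sells out. These results concern fixed inventories. We know of no earlier large-inventory analysis of exact equilibria in this game. Ledvina and Sircar (2011) study feedback equilibria of a related game with continuous capacities.

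For homogeneous products, Dudey (1992) and Martínez-de-Albéniz and Talluri (2011) solve the game explicitly. The larger firm can let the smaller one sell out first, and revenues can change abruptly with capacities. Theorem 1 shows that smooth differentiated demand does not restore regularity. The option of retreating to residual demand, and the idea that it destabilizes prices, go back to Edgeworth (1925). Maskin and Tirole (1988) obtain price cycles from alternating moves, and Gelman and Salop (1983) study accommodation of a small entrant. Our Cournot result is a dynamic counterpart of Kreps and Scheinkman (1983) and, for differentiated products, Friedman (1988).

On the mathematical side, Bressan and Shen (2004) show that the equations for feedback Nash equilibria can fail to be hyperbolic and are then ill posed. Keyfitz et al. (2003) construct singular shocks, which resemble our price wars, in a nonhyperbolic fluid model. Exploiting the sign of a determinant is a familiar idea in compensated compactness; see Šverák (1993). Our key step is to show that the logit game has such a sign on the whole region that its shadow prices can reach.

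## 2. The Model

For vectors, $|\cdot|$ is the maximum norm. The letters $c$ and $C$ denote positive constants that do not depend on the market size.

### 2.1. Assumptions

There are $m$ firms. Customers arrive as a unit-rate Poisson process, and $s$ is the remaining time. A time-varying arrival rate reduces to this case by a change of clock, and scaling demand by $k$ amounts to scaling the horizon by $k$. A customer buys from firm $i$ with probability
$$d_i(p)=\frac{e_i}{1+\sum_j e_j},\qquad e_i=\exp(a_i-p_i),$$
and buys nothing with probability $d_0=1-\sum_i d_i$. The qualities $a_i\in\mathbb R$ are arbitrary. Unequal price sensitivities are absorbed into each firm's unit of money. Revenue rates are $r_i=p_id_i$, and leftover units are worthless.

A firm with stock posts a price in $[0,\bar p]$. A firm without stock has price $\infty$ and $e_i=0$. Gallego and Hu also let a firm close while it has stock. We use the absence of this option only in Corollary 3.

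### 2.2. The Stochastic Game

Inventories $\vec n$ are public, and strategies may depend on the history of sales. In an *$\varepsilon$-equilibrium*, no firm can gain more than $\varepsilon$ in expectation by deviating. A *Markov equilibrium* consists of measurable price functions of $(s,\vec n)$, each optimal against the others from every state. We identify policies that agree for almost every $s$.

By standard intensity control (Brémaud 1981), Markov equilibria correspond to solutions of
$$\partial_sV_i(s,\vec n)=\max_{p_i}\Big\{r_i(p)-\sum_j d_j(p)\,[V_i(s,\vec n)-V_i(s,\vec n-\mathbf 1_j)]\Big\}\quad\text{for a.e. }s,\tag{1}$$
with the equilibrium prices attaining the maxima. Here $\mathbf 1_j$ is the $j$th unit vector, $V_i$ is locally Lipschitz in $s$, and $V_i=0$ when $s=0$ or $n_i=0$.

**Lemma 1 (Best Response).** *Fix the rivals' prices and let $\pi=(p_i-\alpha)d_i-\sum_{j\ne i}\beta_jd_j$. Then*
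$$\partial\pi/\partial p_i=d_i(1+\alpha+\pi-p_i).\tag{2}$$
*The unique maximizer of $\pi$ on $[0,\bar p]$ is the projection of $1+\alpha+\max_{p_i\in\mathbb R}\pi$ onto that interval. It is 2-Lipschitz in $(\alpha,\beta)$.*

By Brouwer's theorem, the one-shot games in (1) have pure equilibria. Holding such equilibria fixed over short time intervals gives an $\varepsilon$-equilibrium for every $\varepsilon>0$.

## 3. Equilibrium with Scarce Capacities

Fix shares $q_i>0$ with $q_0=1-\sum_iq_i>0$. Let $x_i=q_i/q_0$. The *market-clearing prices* $P_i=a_i-\log x_i$ satisfy $d_i(P)=q_i$. We call the shares *scarce* if
$$1<P_i\le\bar p\ \text{ for all }i,\qquad\sum_i\frac{x_i}{P_i-1}<1.\tag{3}$$

**Proposition 1 (Market Clearing).** *Suppose (3) holds, the horizon is $k$, and firm $i$ starts with $\lfloor kq_i\rfloor$ units. In every $\varepsilon$-equilibrium, $\varepsilon\ge0$, the expected revenues $G_i$ and the prices satisfy*
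$$|G_i-kq_iP_i|+\mathbb E\int_0^k\min\{1,(p_i(t)-P_i)^2\}\,dt\le C(\sqrt k+\varepsilon).$$

Each firm can secure its market-clearing revenue with a fixed price. It can earn more only if rivals leave units unsold, and (3) says that the firms cannot all gain in this way.

Now let the firms first buy capacity at unit costs $\gamma_i>0$. Let $P_i$ maximize $(p_i-\gamma_i)e_i/(1+e_i)$. Under logit demand these stand-alone monopoly prices are also the Cournot prices, and $q_i=d_i(P)$ are the Cournot quantities.

**Corollary 1 (Cournot Outcome).** *Suppose the Cournot quantities satisfy (3). Along any sequence of $o(k)$-equilibria of the two-stage game with nonrandom capacities $n_i$, we have $n_i/k\to q_i$, and the expected integral in Proposition 1 is $o(k)$. Such a sequence exists if $q_i\le d_i(0,\dots,0)$ for all $i$, as is the case for symmetric firms.*

## 4. Equilibrium with One Ample Firm

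From now on $m=2$. Firm 1 has unlimited stock, and firm 2 has $n$ units. Write $y=d_2$ for the sales rate of firm 2.

Let $R(p_1)=p_1e_1/(1+e_1)$ be the revenue rate of firm 1 as a monopolist, and let $M=\max R$. By (2), the monopoly price is $p^M=1+M$, at which $e_1=M$. Logit demand gives the identity
$$r_1=(1-y)R(p_1).\tag{4}$$

Let $p^B$ be the unique static Bertrand equilibrium without capacities or a cap (Gallego et al. 2006), with revenue rates $r^B=(r_1^B,r_2^B)$ and $y^B=d_2(p^B)$. By (2) and (4), $p_1^B=1+r_1^B<p^M$. Hence the *Edgeworth threshold*
$$q^E=1-r_1^B/M$$
is strictly larger than $y^B$. We maintain the following assumption, which holds for every sufficiently large cap.

**Assumption 1 (High Cap).** *$\bar p>\max\{p^M,p_2^B\}$ and $r_2(p^M,\bar p)\le r_2^B$.*

### 4.1. Existence and Uniqueness

Let $V=(V_1,V_2)$, and write $\Delta g(s,n)=g(s,n)-g(s,n-1)$. The *shadow prices* $\mu=(\mu_1,\mu_2)=\Delta V$ are the values that the two firms attach to a unit of firm 2's inventory. In the *stage game* at $\mu$, firm $i$ maximizes $r_i-\mu_iy$. Define
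$$\mathcal U=\{\mu:\mu_1\ge-M,\ \mu_2\le\bar p\}.$$

**Lemma 2 (Stage Game).** *For $\mu\in\mathcal U$, the stage game has a unique equilibrium $p(\mu)$, which is Lipschitz on $\mathcal U$. Its payoffs $H(\mu)=(H_1,H_2)$ satisfy $H_2\ge0$ and $1+H_1\le p_1\le p^M$.*

**Proposition 2 (Unique Markov Equilibrium).** *There is a unique Markov equilibrium. It has the following properties.*

(i) *The shadow prices lie in $\mathcal U$, and $\partial_sV(s,n)=H(\mu(s,n))$ for $n\ge1$.*

(ii) *The function $J(s,n)=V_1(s,n)-M(s-n)$ is nondecreasing in $n$ and nonincreasing in $s$, and $0\le J\le Mn$.*

(iii) *There is $q_+<\infty$ such that $|V(s,n)-sr^B|\le\exp(q_+s-n)$ for all $s$ and $n$.*

Thus revenues and prices approach their Bertrand levels exponentially fast when $n/s$ tends to a limit above $q_+$. Parts (ii) and (iii) imply $q_+\ge q^E$.

**Observation 1.** *In the deterministic game with unit horizon and capacity $0<q<q^E$ for firm 2, every open-loop equilibrium in the sense of Gallego and Hu gives firm 1 strictly less than $M(1-q)$.*

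By (4), firm 1 secures $M(1-q)$ per expected customer by always posting $p^M$. With horizon $k$, this guarantee falls by only $o(1)$ if it holds $k$ units instead of an unlimited stock. So for $q<q^E$, no policy profile whose scaled revenues converge to those of an open-loop equilibrium is an asymptotic equilibrium. This contradicts the general claim made for re-solving in Propositions 7 and 12 of Gallego and Hu (2014).

### 4.2. Accommodation

Against the price $p^M$, firm 2 sells at rate $q$ by charging
$$P(q)=a_2-\log(1+M)-\log\frac q{1-q}.$$
Let $\rho(q)=qP(q)$ and $\hat q=\min\{\arg\max\rho,\ d_2(0,0)\}$.

**Proposition 3 (Accommodation).** *There is an absolute constant $c_0>0$ with the following property. Suppose*
$$0<q<\hat q,\qquad P(q)\le\bar p,\qquad Mq<c_0(1-q/\hat q)^7.\tag{5}$$
*As $s\to\infty$ and $n/s\to q$, we have $V(s,n)/s\to(M(1-q),\rho(q))$, and the equilibrium prices from $(s,n)$ satisfy*
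$$\frac1s\,\mathbb E\int_0^s\min\{1,|p(t)-(p^M,P(q))|\}\,dt\to0.$$

The ample firm treats its rival's units as customers already lost, and prices as a monopolist for the rest. Condition (5) covers small $q$ when the cap is high enough, and most of $(0,\hat q)$ when $M$ is also small. The result is qualitative: our proof gives only $c_0=2^{-51}$.

### 4.3. Cycles or Wars

We turn to the transition to Bertrand pricing. The following loop gives the intuition. If firm 1 wants its rival to sell ($\mu_1<0$), it raises its price. Firm 2 then wants to reach such states from higher inventories ($\mu_2<0$), and cuts its price. Firm 1 then wants to keep it from reaching those states ($\mu_1>0$), and cuts its price. Firm 2 then holds back ($\mu_2>0$), and its high price again makes firm 1 want it to sell. The next lemma says that this rotation has the same direction throughout $\mathcal U$.

**Lemma 3 (Rotation).** *Let $F(\mu)=H(\mu)-r^B$. For every $K$ there is $c>0$ such that*
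$$F_1(\mu)\mu_2-F_2(\mu)\mu_1\ge c|\mu|^2\qquad\text{for all }\mu\in\mathcal U\text{ with }|\mu|\le K.$$

Fix any $\underline q\in(0,q^E)$ and $\bar q>q_+$, and let
$$\Omega=\{(t,x):1<t<2,\ \underline q\,t<x<\bar q\,t\}.$$
For a function $g$ of the state, set $g^k(t,x)=g(kt,\lceil kx\rceil)$ and $\mathsf A_k[g]=\int_\Omega g^k$. Up to a constant factor, $\mathsf A_k$ is the average over states with $k<s<2k$ and $\underline q<n/s<\bar q$.

**Theorem 1 (Cycles or Wars).** *For all qualities $a_1,a_2$, every cap satisfying Assumption 1, and every $K>0$, there is $\delta>0$ such that for all large $k$ the Markov equilibrium satisfies at least one of*
$$\text{(a)}\quad\mathsf A_k\big[\,|\Delta p|\,\big]\ge\delta,\qquad\qquad\text{(b)}\quad\mathsf A_k\big[(|\mu|-K)^+\big]\ge\delta.$$

In case (a), one sale moves a price by a fixed amount at a fixed fraction of states. Prices stay in $[0,\bar p]$, yet their total variation in $n$ is of order $k$ on average. They therefore rise and fall repeatedly as functions of inventory.

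To interpret (b), take
$$K\ge\max\{\bar p,\ 1/d_2(0,\bar p),\ 1/(1-d_2(p^M,0))\}.$$
Every state that contributes has $\mu_1>K$ or $\mu_2<-K$. By (2), in the first case firm 1 charges zero to prevent a sale by firm 2. In the second, firm 2 charges zero to be rid of a unit. Summed over these inventory levels and averaged over time, the changes in value are of order $k$.

A monopolist's price is monotone in inventory and its shadow price is bounded (Gallego and van Ryzin 1994). For it, the first average is $O(1/k)$ and the second is zero for large $K$. Note also that we may take $\underline q>y^B$. Bertrand prices with zero shadow prices are then an open-loop equilibrium of the differential game from every point of $\Omega$.

**Corollary 2 (No Bounded Fluid Limit).** *No subsequence of $\mu^k$ converges in $L^1(\Omega)$ to a bounded function.*

The last result returns to two finite capacities, scaled in proportion to demand.

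**Corollary 3 (Two Finite Capacities).** *For every $K>0$ there are $L,\delta>0$ such that the following holds for all large $k$, every $n_1\ge Lk$, and every Markov equilibrium of the game with horizon $2k$ and capacities $(n_1,\lceil2\bar qk\rceil)$. On the states at which firm 1 holds $n_1$ units, either the prices satisfy (a), or some shadow price of firm 2's inventory exceeds $K$ in absolute value.*

## 5. Conclusion

Under stationary logit demand, the accuracy of the deterministic model depends on the capacity regime. When all capacities are scarce in the sense of (3), market clearing describes every equilibrium. In a duopoly with one ample firm, the equilibrium approaches accommodation when the rival is sufficiently small and Bertrand pricing when it is sufficiently large. Bounded, slowly varying shadow prices cannot connect these regimes.

Theorem 1 does not say which alternative occurs, and the answer may depend on the parameters. It concerns the equilibrium policy across states, and does not measure how long a particular sales path spends in cycles or wars. These questions remain open, as does the case of time-varying qualities.

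## Appendix. Proofs

**Proof of Lemma 1.** Equation (2) follows from $\partial_id_i=-d_i(1-d_i)$ and $\partial_id_j=d_id_j$. The factor $1+\alpha+\pi-p_i$ tends to $1$ as $p_i\to-\infty$, tends to $-\infty$ as $p_i\to\infty$, and has slope $-1$ at each zero. So it has one zero, and $\pi$ increases before it and decreases after it. Finally, $\max\pi$ is 1-Lipschitz in $(\alpha,\beta)$ because $\sum_jd_j\le1$. $\square$

**Proof of Proposition 1 and Corollary 1.** For the proposition, define $\gamma_i=P_i-1-x_i$. For the corollary, this relation follows from (2). In both cases $R_i(p_i)=(p_i-\gamma_i)e_i/(1+e_i)$ has a unique, nondegenerate maximum $x_i$ at $P_i$, and $R_i(\infty)=0$. Hence $x_i-R_i(p_i)\ge c\min\{1,(p_i-P_i)^2\}$.

Write $d_{-i}$ and $n_{-i}$ for sums over the rivals of firm $i$. Let $u_i$ be its expected leftover stock, and let
$$L_i=\mathbb E\int_0^k(1-d_{-i})(x_i-R_i(p_i))\,dt\ge0.$$
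Since $(p_i-\gamma_i)d_i=(1-d_{-i})R_i(p_i)$, any capacities and strategies satisfy
$$G_i-\gamma_in_i=x_i(k-n_{-i})+x_i\sum_{j\ne i}u_j-\gamma_iu_i-L_i.\tag{6}$$

Let $\lambda_i=x_i/(1+x_i)$. Suppose firm $i$ holds $\lambda_i(k-n_{-i})^++O(1)$ units and posts $P_i$. In the proposition it has this capacity, and in the corollary it can choose it. While it has stock, $d_i=\lambda_i(1-d_{-i})$. If $N_j$ counts sales, then
$$Z(t)=N_i(t)+\lambda_i\sum_{j\ne i}N_j(t)-\lambda_it,$$
stopped when firm $i$ sells out, is a martingale with variance at most $k$. Rivals sell at most $n_{-i}$ units, so the leftover of firm $i$ is at most $|Z(k)|+O(1)$. As $(P_i-\gamma_i)\lambda_i=x_i$, its expected revenue net of $\gamma_i$ per unit of capacity is at least $x_i(k-n_{-i})-C\sqrt k$.

Comparing this guarantee with (6), every $\varepsilon$-equilibrium satisfies
$$(P_i-1)u_i+L_i\le x_i\sum_ju_j+C\sqrt k+\varepsilon.$$
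Divide by $P_i-1$, sum over $i$, and use (3). All $u_i$ and $L_i$ are then $O(\sqrt k+\varepsilon)$. The price estimate follows because $1-d_{-i}$ is bounded away from zero. The revenue estimate follows from (6) and $x_i(q_0+q_i)+\gamma_iq_i=q_iP_i$. In the corollary, the price estimate makes expected sales $kq_i+o(k)$, and $u_i=o(k)$ gives $n_i/k\to q_i$.

For existence, let the firms build $\lfloor kq_i\rfloor$ units and play a $1$-equilibrium. After a deviation in capacity, let the other firms post zero. Each then sells at rate at least $d_j(0,\dots,0)\ge q_j$ while it has stock, so $u_j=O(\sqrt k)$. By (6), the deviation gains $O(\sqrt k)$ at most. $\square$

**Proof of Lemma 2.** Apply Lemma 1 with $(\alpha,\beta)=(0,\mu_1)$ for firm 1 and $(\mu_2,0)$ for firm 2. Let $\pi^*$ be the maximum over all real prices. At the maximizer, (2) gives $\pi^*=(1+\pi^*)d_i-\beta d_j$. The envelope theorem then gives
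$$\partial\pi^*/\partial p_j=d_j(\pi^*+\beta)=d_0(e_i-\pi^*).\tag{7}$$

For firm 1, (4) and $\mu_1\ge-M$ give $\pi^*\le M$. The unconstrained maximizer is therefore at most $p^M$, and $e_1\ge M\ge\pi^*$ there. Wherever that maximizer is nonnegative, $\pi^*\ge-1$, so (7) lies in $[0,1]$. Hence the best response $b_1$ is 1-Lipschitz in $p_2$.

For firm 2, $\pi^*=d_2/(1-d_2)$. So (7) equals $d_1d_2/(1-d_2)$, which lies between $0$ and $e^{a_1}/(1+e^{a_1})<1$. Thus $b_1\circ b_2$ is a contraction, uniformly in $\mu$, and the equilibrium is unique. Moreover, for any $\tilde p\in[0,\bar p]^2$,
$$|\tilde p-p(\mu)|\le C\max\{|\tilde p_1-b_1(\tilde p_2)|,\ |\tilde p_2-b_2(\tilde p_1)|\}.\tag{8}$$
With Lemma 1, this proves Lipschitz continuity. Posting $\bar p$ shows $H_2\ge0$. Since $p_1\le p^M<\bar p$, the derivative (2) of firm 1 is nonpositive in equilibrium, which gives $1+H_1\le p_1$. $\square$

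**Proof of Proposition 2.** In any Markov equilibrium, $V(s,0)=(Ms,0)$. Suppose inductively that $V(\cdot,n-1)$ is determined and satisfies $\partial_sV_1\le M$ and $\partial_sV_2\ge0$. Let $z=M+\mu_1(s,n)$. Posting $p^M$ gives firm 1 the stage payoff $M-z\,d_2(p^M,p_2)$. Hence (1) implies
$$\partial_sz\ge-|z|,\qquad\partial_s\mu_2\le(\bar p-\mu_2)^+.$$
Since $\mu(0,n)=0$, we get $z\ge Me^{-s}$ and $\bar p-\mu_2\ge\bar pe^{-s}$. By Lemma 2, $V(\cdot,n)$ solves
$$\partial_sV(s,n)=H\big(V(s,n)-V(s,n-1)\big).$$
This equation is locally Lipschitz, so its solution is unique. Also $H_1\le M$ and $H_2\ge0$, which completes the induction.

Conversely, the same inequalities keep the solution of this equation in the interior of $\mathcal U$. Because $F(\mu)=r(p(\mu))-r(p(0))-y\mu$, we have
$$|F(\mu)|\le C|\mu|\quad\text{on }\mathcal U,\tag{9}$$
so the solution is global. It solves (1). This proves existence and (i).

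For (ii), note that $\Delta J=M+\mu_1\ge0$, $\partial_sJ=H_1-M\le0$, $J(s,0)=0$ and $J(0,n)=Mn$.

For (iii), let $A(s)=\max_{0\le n\le N}e^n|V(s,n)-sr^B|$. By (9), $A(s)\le Cs+C\int_0^sA$, with $C$ independent of $N$. Gronwall's inequality gives $A(s)\le Cse^{Cs}\le e^{2Cs}$. $\square$

**Proof of Observation 1.** If firm 2 has stock left at the end, any price change on a sufficiently small set of times is feasible. Prices then equal $p^B$ almost everywhere, and $r_1^B<M(1-q)$. If firm 2 sells out, (4) bounds the revenue of firm 1 by $M(1-q)$, with equality only if $p_1=p^M$ almost everywhere. But at $p^M$ we have $\partial r_1/\partial p_1=-d_1yM$, which is negative when $y>0$. A small price cut at those times is profitable. It is jointly feasible because it lowers the sales of firm 2. $\square$

**Proof of Proposition 3.** Taking upper limits as $s\to\infty$ and $n/s\to q$, define
$$j(q)=\limsup J(s,n)/s,\qquad g(q)=\limsup\,[\rho(q)-V_2(s,n)/s].$$
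The function $j$ is nondecreasing and upper semicontinuous, hence right-continuous, and $0\le j(q)\le Mq$.

Since $p_1\le p^M$, we have $r_2\le\rho(y)$. Also $\rho''(y)\le-1/y$, and $\rho'(q)\ge0$ for $q\le\hat q$. Expanding $\rho$ about such a $q$ and using $\mathbb E\int y\le n$ gives
$$\limsup\frac1s\,\mathbb E\int_0^s\frac{(y-q)^2}{2\max\{y,q\}}\,dt\le g(q).\tag{10}$$
By (4), if $n'$ is the random inventory at a remaining time $s'<s$, then
$$J(s,n)=\mathbb EJ(s',n')-\mathbb E\int_0^{s-s'}(1-y)(M-R(p_1))\,dt.\tag{11}$$

*Step 1. An upper bound on $g$.* Suppose $P(q)\le\bar p$, $0<\theta\le1$ and $q'=(1+\theta)q\le\hat q$. We claim that
$$g(q)\le q\left[\frac{\theta}{1-q'}+\frac{j(q')}{\theta}\right].\tag{12}$$

Let $\tau$ be uniform on $[s/(1+\theta),s]$. Since $V_2$ is nondecreasing in time, $V_2(s,n)\ge\mathbb EV_2(\tau,n)$. From $(\tau,n)$, let firm 2 deviate to the price
$$P(q')-\log\frac{1+e_1}{1+M},$$
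where $e_1$ comes from firm 1's equilibrium price at the current state. This price makes firm 2 sell at rate $q'$. It lies in $[0,\bar p]$ because $q'\le d_2(0,0)$ and $e_1\ge M$. Expected sales are $qs+o(s)$, because $q'\tau\ge qs$. The discount below $P(q')$ is at most $p^M-p_1$. It is therefore bounded, and by Lemma 2 it is at most $M-H_1=-\partial_sJ$.

Fix $q''>q'$. By the law of large numbers, the expected time spent at states $(\sigma,l)$ with $l>q''\sigma$ is $o(s)$. The density of $\tau$ is at most $2/(\theta s)$, and a Poisson process of rate $q'$ spends expected time $1/q'$ at each level. So the probability of holding $l\ge1$ units at remaining time $\sigma$ is at most $2/(q'\theta s)$. The expected total discount at the other states is thus at most
$$\frac2{\theta s}\sum_{l=1}^n\int_{l/q''}^\infty-\partial_sJ(\sigma,l)\,d\sigma\le\frac2{\theta s}\sum_{l=1}^nJ(l/q'',l)\le\frac{sq\,j(q'')}{\theta}+o(s).$$
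Let $q''\downarrow q'$ and use $P(q)-P(q')\le\theta/(1-q')$ to obtain (12).

*Step 2. A lower bound on $g$.* Suppose $q\le\hat q$, $j(q)>0$, $0<\psi\le1$, and
$$j(q(1+t))\le j(q)(1+t/\psi)^6\quad\text{for }0\le t\le\psi.\tag{13}$$
We claim that $g(q)\ge2^{-14}q\psi^3$.

Take states $(s,n)$ along which $j(q)$ is attained. Let $s'=s/(1+\psi)$ and $\xi=(n'/(qs')-1)^+$, so that $\xi\le\psi+o(1)$. Monotonicity of $J$, compactness and (13) give
$$J(s',n')\le s'j(q)(1+\xi/\psi)^6+o(s)$$
uniformly in $n'$. Since $(1+t)^6\le1+63t$ on $[0,1]$, equation (11) yields $\mathbb E\xi\ge\psi^2/63-o(1)$. On the other hand, the martingale part of sales is $o(s)$ in mean. By the Cauchy–Schwarz inequality and (10),
$$qs'\,\mathbb E\xi\le\mathbb E\int_0^{\psi s'}(q-y)^+dt+o(s)\le\sqrt{2q\psi s's\,g(q)}+o(s).$$
As $s\le2s'$ and $4\cdot63^2<2^{14}$, the claim follows.

*Step 3. The function $j$ vanishes.* Let $q_*$ satisfy (5) with $c_0=2^{-51}$, and suppose $j(q_*)>0$. Put
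$$\ell=\frac{1-q_*/\hat q}{4},\qquad\Psi(q)=\ell\left(\frac{j(q)}{2Mq_*}\right)^{1/6}.$$
Then $0<\Psi\le\ell$ on $[q_*,2q_*]$. Let $q$ maximize $\Psi(q)-\log q$ on this interval, and set $\psi=\Psi(q)$. We have $q\le q_*e^\ell$, so
$$q(1+\psi)\le q_*e^{2\ell}\le\min\{2q_*,(1-\ell)\hat q\}.$$
Maximality gives $\Psi(q(1+t))\le\psi+t$ for $0\le t\le\psi$, which is (13).

Apply (12) with $\theta=2^{-15}\ell\psi^3$. Here $1-q'\ge\ell$ and $j(q')\le64j(q)=2^7Mq_*\psi^6/\ell^6$. By (5),
$$g(q)\le q\psi^3\big[2^{-15}+2^{22}Mq_*/\ell^7\big]<2^{-14}q\psi^3.$$
This contradicts Step 2.

*Step 4. Convergence.* If $q$ satisfies (5), so does every slightly larger number. Thus $j$ vanishes slightly beyond $q$, and letting $\theta\downarrow0$ in (12) gives $g(q)\le0$. The expansion that gave (10) also gives $\limsup V_2/s\le\rho(q)$. Both revenue limits follow.

By (10), $y$ converges to $q$ in time-averaged mean square, so the expected leftover is $o(s)$. Equation (11) with $s'=0$ then gives $\mathbb E\int(1-y)(M-R(p_1))\,dt=o(s)$. Hence $p_1$ converges to $p^M$ in the stated sense. Since $p_2$ is a continuous function of $(p_1,y)$ near $(p^M,q)$, it converges to $P(q)$. $\square$

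**Proof of Lemma 3.** Let $p=p(\mu)$. Since $F=r(p)-r^B-y\mu$, the expression in the lemma equals $D_p(\mu)$, where
$$D_p(\nu)=\nu_2\,(r_1(p)-r_1^B)-\nu_1\,(r_2(p)-r_2^B)$$
is linear in $\nu$. Let $\hat\mu$ be the shadow prices for which both derivatives (2) vanish at $p$.

*Step 1. The value at $\hat\mu$.* The corresponding stage payoffs are $h=p_1-1\in[-1,M]$ and $w=e_2/(1+e_1)$. Regard $e_1=\exp(a_1-1-h)$ as a function of $h$, and set
$$\sigma(h)=\frac{e_1}{1+e_1}\in(0,1),\qquad\phi(h)=\frac{e_1-h}{1+e_1}\in[0,1].$$
Then $\phi'=-1+\sigma\phi$. Equations (2) and (7) give
$$\hat\mu_1=\phi/w-h,\qquad\hat\mu_2=a_2-1-w-\log w-\log(1+e_1).$$

Let the subscript $0$ denote values at $p^B$, where $\hat\mu=0$. Thus $(h_0,w_0)=r^B$ and $\phi_0=h_0w_0>0$. Define
$$\eta=h-h_0,\qquad u=\log(w/w_0),\qquad S=\int_{h_0}^h\sigma,\qquad I=\int_{h_0}^h\sigma\phi.$$
Then $\hat\mu_2=S-(w-w_0)-u$ and $\eta=\phi_0-\phi+I$. Substituting into $D_p(\hat\mu)=\hat\mu_2\eta-\hat\mu_1(w-w_0)$ gives
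$$D_p(\hat\mu)=\phi_0(e^u-1-u)+\phi(e^{-u}-1+u)+\eta S-Iu.\tag{14}$$

The first three terms are nonnegative, and $\eta S\ge S^2$. If $\eta u\le0$, the last term is also nonnegative, so (14) is at least $\phi_0(e^u-1-u)+S^2$.

If $\eta u>0$, let $\varphi=\max\{\phi,\phi_0\}\le1$. Since $\phi$ is decreasing, $|I|\le\varphi|S|$. The first term of (14) is at least $\varphi u^2/2$ when $u>0$, and the second is when $u<0$. Therefore
$$D_p(\hat\mu)\ge\varphi\,(u^2/2-|Su|+S^2)\ge\phi_0(u^2+S^2)/6.$$
Prices lie in a compact set, so in both cases $D_p(\hat\mu)\ge c|p-p^B|^2$.

*Step 2. Boundary prices.* If $p_1>0$, then $\mu_1=\hat\mu_1$. If $p_1=0$, then (2) gives $\mu_1\ge\hat\mu_1$, and $r_2(p)\le r_2(p_1^B,p_2)\le r_2^B$. In either case,
$$D_p(\mu_1,\hat\mu_2)\ge D_p(\hat\mu).$$
If $0<p_2<\bar p$, then $\mu_2=\hat\mu_2$. If $p_2=0$, then $\mu_2\le\hat\mu_2$ and $r_1(p)\le r_1^B$. In either case, $D_p(\mu)\ge D_p(\hat\mu)$.

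If $p_2=\bar p$, then $\hat\mu_2\le\mu_2\le\bar p$. Let $z=M+\mu_1\ge0$. Posting $p^M$ shows that $H_1\ge M-z\,d_2(p^M,\bar p)$. Hence
$$D_p(\mu_1,\bar p)=\bar p(H_1-r_1^B)+\mu_1r_2^B\ge M(\bar pq^E-r_2^B)+z\,(r_2^B-r_2(p^M,\bar p))>0,$$
by Assumption 1 and $q^E>y^B$. Since $D_p(\mu_1,\hat\mu_2)>0$ too, linearity gives $D_p(\mu)>0$.

*Step 3. Uniformity.* We have $p(\mu)=p^B$ only if $\mu=0$, so $D_p(\mu)>0$ for all nonzero $\mu\in\mathcal U$. Near zero the prices are interior, so $|\mu|=|\hat\mu|\le C|p-p^B|$ and Step 1 gives the bound. Continuity and compactness give it on the rest of $\mathcal U\cap\{|\mu|\le K\}$. $\square$

**Proof of Theorem 1.** We use three published facts about maps from the plane to the plane.

* **(T1)** If $f_k\in W^{1,1}_{\rm loc}(\mathbb R^2;\mathbb R^2)$ and $\int(|Df_k|-\Lambda)^+\to0$ for some $\Lambda>0$, then there are maps $v_k$ with a common Lipschitz constant such that the area of $\{v_k\ne f_k\}$ tends to zero (Zhang 1992; see also Müller 1999).
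* **(T2)** If maps $v_k$ with a common Lipschitz constant converge uniformly to $v$ on a bounded open set, then $Dv_k\to Dv$ and $\det Dv_k\to\det Dv$ weakly-$*$ in $L^\infty$ (Dacorogna 2008, Chapter 8).
* **(T3)** A Lipschitz map on a connected open set that satisfies $\det Dv\ge c|Dv|^2$ almost everywhere, with $c>0$, is constant or has isolated zeros (Astala et al. 2009, §5.5). Such a map is called quasiregular.

If the theorem fails for some $K$, then along a sequence $k\to\infty$,
$$\mathsf A_k[|\Delta p|]\to0\qquad\text{and}\qquad\mathsf A_k[(|\mu|-K)^+]\to0.\tag{15}$$
Write $\mu'=\mu(s,n-1)$. On any compact subset of $\Omega$, both $|\mu^k|$ and $|\mu'^k|$ are at most $K+1$ outside a set of vanishing area.

*Step 1. Shadow prices vary slowly.* By Proposition 2(i), for $n\ge2$,
$$\partial_s\mu=-y\,\Delta\mu+\Delta r-\mu'\Delta y.$$
Let $\Phi(\mu)=(1+\mu_1^2+\mu_2^2)^{1/2}$, which is strictly convex and has a bounded gradient. Set
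$$B=\Phi(\mu')-\Phi(\mu)+\nabla\Phi(\mu)\cdot\Delta\mu\ge0.$$
Since $r$ and $y$ are Lipschitz functions of the prices,
$$yB=-\partial_s\Phi(\mu)-\Delta\big(y\Phi(\mu)\big)+O\big((1+|\mu'|)\,|\Delta p|\big).$$

Rescale this identity and integrate it against a smooth $\chi\ge0$ with compact support in $\Omega$. Moving the derivative and the difference onto $\chi$ shows that the first two terms contribute $O(k^{-1}\mathsf A_k[\Phi(\mu)])=O(1/k)$. The last term is bounded by $C|\Delta p|+C(|\mu'|-K)^+$, so its contribution vanishes by (15). As $y\ge d_2(0,\bar p)>0$, we obtain $\int\chi B^k\to0$. When $|\mu|,|\mu'|\le K+1$, we have $B\ge c|\Delta\mu|^2$. Hence $(\Delta\mu)^k\to0$ in measure on compact subsets of $\Omega$.

*Step 2. The limit is quasiregular.* Extend $W(s,n)=V(s,n)-sr^B$ to real $n$ by linear interpolation, and let $W_k(t,x)=W(kt,kx)/k$. These maps are uniformly bounded on $\Omega$, because $0\le V_i\le\bar ps$. Almost everywhere, $\partial_xW_k=\mu^k$, and $\partial_tW_k$ is a convex combination of $F(\mu^k)$ and $F(\mu'^k)$.

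Choose a connected open set $\Omega'$, with closure in $\Omega$, that meets both $\{x<q^Et\}$ and $\{x>q_+t\}$. Choose $\chi$ as above with $\chi=1$ on $\Omega'$. By (9) and (15), the maps $\chi W_k$ satisfy the hypothesis of (T1). Let $v_k$ be the resulting Lipschitz maps. They agree with $W_k$ on most of $\Omega'$ and so are uniformly bounded there. Along a subsequence they converge uniformly on $\Omega'$ to a Lipschitz map $v$, and $W_k\to v$ in measure.

Almost everywhere on $\Omega'\cap\{v_k=W_k\}$, we have $Dv_k=DW_k$. By Step 1, $Dv_k-X_k\to0$ in measure on $\Omega'$, where $X_k$ is the matrix with columns $F(\mu^k)$ and $\mu^k$. Where $|\mu^k|\le K+1$, Lemma 3 and (9) give $\det X_k\ge c|X_k|^2$. So the uniformly bounded functions
$$\big(c|Dv_k|^2-\det Dv_k\big)^+$$
tend to zero in measure, and hence in $L^1(\Omega')$. Integrate against nonnegative test functions and pass to the limit, using (T2) and the weak lower semicontinuity of weighted $L^2$ norms. This gives $\det Dv\ge c|Dv|^2$ almost everywhere on $\Omega'$.

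*Step 3. Contradiction.* By Proposition 2(iii), $v=0$ on the nonempty open set $\Omega'\cap\{x>q_+t\}$. By (T3), $v=0$ on all of $\Omega'$. But Proposition 2(ii) shows that the first component of $v$ is at least
$$M(t-x)-r_1^Bt=M(q^Et-x),$$
which is positive on $\Omega'\cap\{x<q^Et\}$. $\square$

**Proof of Corollary 2.** If the limit is bounded by $K$, the second average in (15) tends to zero. By Lemma 2, the bounded functions $p^k$ also converge in $L^1(\Omega)$. Continuity of translation in $L^1$ then shows that the first average tends to zero. This contradicts Theorem 1. $\square$

**Proof of Corollary 3.** Let $\tilde V(s,l,n)$ and $\tilde p(s,l,n)$ be the values and prices of the given equilibrium when firm 1 holds $l$ units. Let $E=\tilde V-V$ and
$$\epsilon=|E(s,l,n)|+|E(s,l-1,n)|+|E(s,l,n-1)|.$$
For $l,n\ge1$, the parameters $(\alpha,\beta)$ of the one-shot game in (1) differ from those of the stage game at $\mu(s,n)$ by at most $\epsilon$. Lemma 1 and (8) give
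$$|\tilde p-p|\le C\epsilon,\qquad|\partial_sE|\le C(1+|\mu(s,n)|)\,\epsilon.$$
For $n=0$ and $l\ge1$, we have $|\partial_sE|\le|E(s,l,0)|+|E(s,l-1,0)|$. For $l=0$, we have $|E|\le\bar ps$.

Let $s^*$ be the first time in $[0,2k]$ at which $|\mu(s,n)|=K+1$ for some $1\le n\le\lceil2\bar qk\rceil$, and let $s^*=2k$ if there is none. Gronwall's inequality, applied to $\max_{l,n}e^l|E|$, gives $|E(s,l,n)|\le\exp(C_Ks-l)$ for $s\le s^*$. Take $L=2C_K+1$. At $l=n_1\ge Lk$, prices and shadow prices in the two games then differ by $O(e^{-k})$ up to time $s^*$.

If the level $K+1$ is reached, a shadow price of the finite game exceeds $K$ in absolute value. Otherwise alternative (b) of Theorem 1 fails for $K+1$. Alternative (a) then holds for $p$, and it holds for $\tilde p$ with $\delta$ halved. $\square$
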